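\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,braket}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Og}{\mathsf{O}}
\newcommand{\Mat}{\mathrm{Mat}}
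\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ketbra}[2]{\ket{#1}\!\!\bra{#2}}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Exact Majority Vote for Stabilizer States\\ and Optimal Purification of Mixed State Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether noisy copies of an unknown $n$-qubit stabilizer state can be repaired, rather than only tested, using a number of copies independent of $n$. We show that stabilizer states admit an \emph{exact} majority vote. If a fraction $\alpha<\sin^2(\pi/8)$ of $N$ copies is corrupted arbitrarily at unknown positions, then a fixed channel outputs $(Y(\alpha)-o(1))N$ perfect copies with certainty, for every $n$. Both the threshold and the explicit yield $Y(\alpha)$ are optimal, and twelve copies suffice to correct one corruption. As a consequence, from $N$ copies of any mixed state with stabilizer fidelity at least $1-\eps>\cos^2(\pi/8)$, the closest stabilizer state can be prepared with infidelity $\exp(-N D(\sin^2(\pi/8)\,\|\,\eps)+o(N))$, uniformly in $n$, where $D$ is the binary relative entropy. This exponent is also optimal.
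\end{abstract}

\section{Introduction}

In classical property testing, a tester often comes with a \emph{self-corrector}, which turns access to an object that nearly has the property into access to an object that has it \cite{blr}. Neither procedure reads enough of the object to learn it. For a property of quantum states, access means copies, so a self-corrector should turn damaged copies into clean ones. The most demanding form of this task, stated for stabilizer states, is the following.

\begin{problem}\label{prob:main}
We receive $N$ registers of $n$ qubits each. All but $t$ of them hold the same unknown stabilizer state $\ket\phi$. The other $t$, whose positions are unknown, hold an arbitrary joint mixed state. Output exactly $\ket\phi^{\otimes M}$, where $M\geq1$. A quantum channel that does so on every such input is an \emph{$(N,t,M)$-decoder}.
\end{problem}

The testing side is well understood. Gross, Nezami, and Walter \cite{gnw} test pure states with the six-copy observable $\Omega\coloneqq 2^{-n}\sum_{x}W_x^{\otimes 6}$, where $W_x$ ranges over the Weyl operators. Iyer and Liang \cite{il} extended tolerant testing to mixed state inputs, by showing that $\eta\coloneqq\tr(\Omega\rho^{\otimes 6})$ is polynomially related to the \emph{stabilizer fidelity}
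\[
\calF(\rho)\coloneqq\max_{\ket\phi\text{ stabilizer}}\braket{\phi|\rho|\phi},
\]
and that $\calF(\rho)\geq(4\eta-1)/3$. Constantly many copies can therefore certify that a noisy source is close to some stabilizer state. They do not say which one, and it is natural to ask whether the noise can be removed all the same.

Two approaches to correction are available from earlier work. One is to learn $\ket\phi$ and prepare it again \cite{gikl,cgyz}. This takes $\Omega(n)$ copies even without noise (see \cite{cclw,hl} for sharp bounds), and so does cloning \cite{bcm}. The other is to ignore the stabilizer structure and use purity amplification \cite{cem,cfl,lfic,lthc,ssw} or the quantum majority vote of \cite{blm}. These need not depend on the dimension, but at a constant noise rate their optimal error is $\Theta(1/N)$. Purity amplification also converges to the top eigenvector of the input, so it leaves coherent errors in place.

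\subsection{This Work}

Since stabilizer states are not orthogonal, and cannot be identified when $n\gg N$, one might expect Problem~\ref{prob:main} to have no solution. We show that it has one, and we determine the optimal asymptotic parameters. Let $\alpha_*\coloneqq\sin^2(\pi/8)\approx0.146$, and for $0\leq\alpha\leq\alpha_*$ let
\[
Y(\alpha)\coloneqq\frac{2}{\ln 2}\int_{1/\sqrt2}^{1-2\alpha}\sqrt{\frac{(1-2\alpha)^2-x^2}{1-x^2}}\,\frac{dx}{x}.
\]
This function decreases continuously from $Y(0)=1$ to $Y(\alpha_*)=0$. For example, $Y(0.01)\approx0.84$ and $Y(0.1)\approx0.14$.

\begin{theorem}\label{thm:main}
For every number of qubits $n\geq1$:
\begin{enumerate}
\item[(a)] An $(N,t,M)$-decoder exists if $1\leq t\leq\alpha_*N$ and $M\leq N\,Y(t/N)-2\log_2(t+2)-14$.
\item[(b)] For fixed $0<\alpha<\alpha_*$, every $(N,\lfloor\alpha N\rfloor,M)$-decoder has $M\leq(Y(\alpha)+o(1))N$, where the $o(1)$ does not depend on $n$. No decoder exists if $t\geq\alpha_*N+\sqrt N$.
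\end{enumerate}
\end{theorem}

The same decoder handles mixed state inputs, where \emph{every} copy is noisy. Let
\[
\delta_n(N,\eps)\coloneqq\min_\Lambda\ \max_{\ket\phi,\rho}\ \left(1-\braket{\phi|\Lambda(\rho^{\otimes N})|\phi}\right),
\]
where $\Lambda$ ranges over channels, $\ket\phi$ over $n$-qubit stabilizer states, and $\rho$ over all states with $\braket{\phi|\rho|\phi}\geq1-\eps$. Write $D(p\|q)\coloneqq p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$.

\begin{theorem}\label{thm:mixed}
Fix $0<\eps<\alpha_*$. Then $\delta_n(N,\eps)=\exp\left(-N D(\alpha_*\|\eps)+o(N)\right)$, uniformly in $n\geq1$.
\end{theorem}

Thus $(1+o(1))\ln(1/\delta)/D(\alpha_*\|\eps)$ copies are necessary and sufficient to reach infidelity $\delta$, where the two approaches above need $\Omega(n)$ and $\Omega(1/\delta)$ copies. By the bound of \cite{il}, the promise holds for any mixed state with $\eta\geq0.9$.

The construction has some further features:
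\begin{enumerate}
\item One device serves all $n$. It uses $O(N^2)$ ancilla qubits and makes two passes over the input, with $O(N^2n)$ Toffoli gates (Theorem~\ref{thm:alg}).
\item Concatenating constant-size decoders reaches infidelity $\delta$ with $O(n\log^{1+\zeta}(1/\delta))$ gates, for any fixed $\zeta>0$ (Corollary~\ref{cor:concat}).
\item Twelve copies suffice to correct a single corruption (Appendix~\ref{app:twelve}).
\end{enumerate}

We prove Theorem~\ref{thm:main}(a) by reducing it to the positivity of one matrix over the group algebra of the stochastic orthogonal group. Every representation in which this matrix is nonzero already occurs when the registers have only $t$ qubits. For registers that small, the stabilizer states are few enough that positivity follows from a diagonal dominance estimate.

\begin{remark}
Between its two passes, the decoder applies a unitary to the ancillas that depends only on $(N,t,M)$. We have no better bound on its circuit size than the generic $2^{O(N^2)}$. Theorems~\ref{thm:main} and~\ref{thm:mixed} are therefore statements about copies, and the time-efficient Corollary~\ref{cor:concat} uses slightly more of them.
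\end{remark}

\paragraph{Related Works}
The closest earlier problem is that of Buhrman, Linden, Man\v{c}inska, Montanaro, and Ozols \cite{blm}, who take the majority of qubits in a completely unknown basis and find the optimal, nonzero, error. To our knowledge, the stabilizer version has not been considered. Several of our tools are borrowed. The symmetry group of stabilizer tensor powers is from \cite{gnw}, and its duality with the Clifford group is developed in \cite{mg}. Our reduction to $t$ qubits parallels the fact from Schur--Weyl duality that Young diagrams with few rows occur in small dimension. Deciding whether a state transformation is possible by factoring Gram matrices is standard \cite{cjw}, and our circuit is an instance of generalized phase estimation \cite{harrow}. The constant $\cos^2(\pi/8)$ is the unique decoding radius used for learning in \cite{gikl}. For the single pair $\ket0,\ket+$, the transition at $\alpha_*$ between nearly orthogonal and nearly intersecting Hamming balls is a case of the uncertainty principle on the hypercube \cite{ps}.

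\section{Preliminaries}

A \emph{register} is a copy of $\calH\coloneqq(\CC^2)^{\otimes n}$. The norm of an operator is its spectral norm.

\subsection{Hamming Balls}

Let $\calT$ be the set of $t$-element subsets of $\{1,\dots,N\}$. For $T\in\calT$, a unit vector $\ket\phi\in\calH$, and $\ket\chi\in\calH^{\otimes t}$, let $\ket{T,\phi,\chi}\in\calH^{\otimes N}$ hold $\ket\chi$ in the positions $T$, in increasing order, and $\ket\phi$ in every other position.

\begin{definition}[Hamming Ball]
The subspace $\calB_\phi\subseteq\calH^{\otimes N}$ is the span of the vectors $\ket{T,\phi,\chi}$ over all $T$ and $\ket\chi$. Its projector is $P_\phi$.
\end{definition}

Equivalently, if every register is measured with $\{\ketbra\phi\phi,I-\ketbra\phi\phi\}$, then $P_\phi$ is the event that the second outcome occurs at most $t$ times. A decoder must be correct on all of $\calB_\phi$, including superpositions of error locations. This is why the threshold lies below $1/2$.

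\begin{fact}\label{fact:ball}
If $\Lambda$ is an $(N,t,M)$-decoder and $\ket\phi,\ket{\phi'}$ are stabilizer states, then
\[
\Lambda^\dagger\left(I-\ketbra\phi\phi^{\otimes M}\right)\preceq I-P_\phi
\qquad\text{and}\qquad
\norm{P_\phi P_{\phi'}}\leq\abs{\braket{\phi|\phi'}}^M.
\]
\end{fact}
\begin{proof}
The operator $\Lambda^\dagger(I-\ketbra\phi\phi^{\otimes M})$ lies between $0$ and $I$, and has expectation zero in every $\ket{T,\phi,\chi}$. Its kernel therefore contains $\calB_\phi$, which gives the first claim. Hence a Stinespring isometry of $\Lambda$ maps each unit vector of $\calB_\phi$ to $\ket\phi^{\otimes M}$ tensored with a unit vector. Taking inner products gives the second claim.
\end{proof}

\begin{remark}
No smooth curve of states $\ket{\psi_\theta}$ has an $(N,1,1)$-decoder, however large $N$ is. An isometry sending $\ket{\psi_\theta}^{\otimes N}$ to $\ket{\psi_\theta}\ket{j_\theta}$ sends its derivative to $\ket{\dot\psi_\theta}\ket{j_\theta}+\ket{\psi_\theta}\ket{\dot j_\theta}$. That derivative lies in $\calB_{\psi_\theta}$, so $\ket{\dot\psi_\theta}\propto\ket{\psi_\theta}$ and the curve is constant up to phase.
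\end{remark}

\subsection{Stabilizer States}

We fix a unit vector $\ket\phi$ for each stabilizer state, and a Clifford unitary $C_\phi$ with $C_\phi\ket{0^n}=\ket\phi$. Let $\calE_\phi\coloneqq\{C_\phi\ket y:y\in\F_2^n\}$, an orthonormal basis containing $\ket\phi$.

By the standard normal form \cite{dd}, the amplitudes of a stabilizer state have constant modulus on an affine subspace of $\F_2^n$ and vanish elsewhere. Each affine subspace of dimension $r$ is the support of exactly $2^{r(r+3)/2}$ stabilizer states. In particular, two stabilizer states are either orthogonal or satisfy $\abs{\braket{\phi|\phi'}}^2=2^{-r}$ for an integer $r\geq0$, which we call their \emph{distance}.

\begin{fact}\label{fact:count}
Let $r\geq1$ and $\kappa_r\coloneqq4\cdot2^{r(5-r)/2}$. At most $\kappa_r2^{rn}$ stabilizer states are at distance $r$ from $\ket\phi$. At most $\kappa_r2^{(r-1)n}$ of these are non-orthogonal to any given element of $\calE_\phi\setminus\{\ket\phi\}$. Moreover, $\sum_{r\geq1}\kappa_r<128$.
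\end{fact}
\begin{proof}
Apply $C_\phi^\dagger$. The states at distance $r$ are then those whose support is an $r$-dimensional linear subspace. There are $\binom nr_2\leq4\cdot2^{r(n-r)}$ such subspaces, and $\binom{n-1}{r-1}_2\leq4\cdot2^{(r-1)(n-r)}$ of them contain a given nonzero vector. Multiply each count by $2^{r(r+3)/2}$. The sum of the $\kappa_r$ is $16+32+32+16+4+\frac12+\dots<101$.
\end{proof}

\subsection{The Stochastic Orthogonal Group}

\begin{definition}[\cite{gnw}]
The group $\Og_k$ consists of the linear maps of $\F_2^k$ that preserve Hamming weight modulo $4$. View a computational basis vector of $\calH^{\otimes k}$ as an $n\times k$ binary array with one column per register. The unitary $R_n(g)$ applies $g\in\Og_k$ to each of the $n$ rows.
\end{definition}

Elements of $\Og_k$ preserve the dot product, so $g^{-1}=g^{\mathsf T}$ and $g$ fixes the all-ones vector. The group contains the permutations of the coordinates. For $k\geq6$ it also contains the \emph{anti-identity}, which flips six chosen bits when their parity is odd, and which acts on those six registers as $\Omega$ \cite[Eqn.~1.4]{gnw}.

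For $j\leq k$, regard $\Og_j$ as acting on the first $j$ coordinates, and let $\Pi_j\coloneqq\abs{\Og_j}^{-1}\sum_{g\in\Og_j}g\in\CC[\Og_k]$.

\begin{fact}[{\cite[Theorem 5.6]{gnw}}]\label{fact:span}
For all $n,j\geq1$, the operator $R_n(\Pi_j)$ on $\calH^{\otimes j}$ is the orthogonal projector onto the span of the stabilizer tensor powers $\ket\phi^{\otimes j}$.
\end{fact}

\begin{lemma}\label{lem:induced}
For $1\leq t\leq k$, every irreducible representation of $\Og_k$ with a nonzero $\Og_{k-t}$-fixed vector occurs in $R_t$. In particular, every irreducible representation of $\Og_k$ occurs in $R_k$.
\end{lemma}
\begin{proof}
Take the $t\times k$ array whose rows are the last $t$ standard basis vectors of $\F_2^k$. An element that fixes these rows also preserves their orthogonal complement, so the stabilizer of the array is $\Og_{k-t}$. Its orbit therefore spans a copy of $\CC[\Og_k/\Og_{k-t}]$ inside $R_t$. The claim follows from Frobenius reciprocity.
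\end{proof}

We write $\Mat_\calT(\CC[\Og_k])$ for the $\calT\times\calT$ matrices with entries in the group algebra, and we apply representations entrywise. This $*$-algebra is a direct sum of full matrix algebras, one for each irreducible representation. An element is \emph{positive} if it is positive semidefinite in each of them.

\section{The Algorithm}

A decoder should split off $\ket\phi^{\otimes M}$ and leave a remainder. If it is an isometry, the inner products of the remainders must be those of the inputs divided by $\braket{\phi|\phi'}^M$. We first write these quotients in a form that does not mention $n$. Throughout this section, $t\geq1$ and $m\coloneqq N-M>2t$.

In the inner product $\braket{T,\phi,\chi|T',\phi',\chi'}$, the positions in $T\cap T'$ match some registers of $\ket\chi$ with some registers of $\ket{\chi'}$. The unmatched registers of $\ket\chi$ meet $\ket{\phi'}$, those of $\ket{\chi'}$ meet $\ket\phi$, and each position outside $T\cup T'$ contributes a factor $\braket{\phi|\phi'}$. Deleting $M$ of these last positions gives
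\begin{equation}\label{eq:gram}
\braket{T,\phi,\chi|T',\phi',\chi'}
=\braket{\phi|\phi'}^M\cdot\left(\bra\phi^{\otimes(m-t)}\bra\chi\right)R_n(\pi_{T,T'})\left(\ket{\phi'}^{\otimes(m-t)}\ket{\chi'}\right),
\end{equation}
where $\pi_{T,T'}$ is any permutation of $m$ registers that induces the same matching between the last $t$ registers on the two sides. The second factor still contains $\braket{\phi|\phi'}^{m-\abs{T\cup T'}}$, so it vanishes when $\ket\phi$ and $\ket{\phi'}$ are orthogonal.

\begin{definition}[Remainder Matrix]\label{def:J}
\[
J\coloneqq\sum_{T,T'\in\calT}\ketbra{T}{T'}\otimes\Pi_{m-t}\,\pi_{T,T'}\,\Pi_{m-t}\ \in\ \Mat_\calT(\CC[\Og_m]).
\]
\end{definition}

The matching determines $\pi_{T,T'}$ up to permutations of the first $m-t$ coordinates on either side, and $\Pi_{m-t}$ absorbs these. So $J$ is well defined and self-adjoint. The next observation is what removes the dependence on the number of qubits.

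\begin{lemma}\label{lem:transfer}
If $R_t(J)\succeq0$, then $J$ is positive.
\end{lemma}
\begin{proof}
In an irreducible representation with no $\Og_{m-t}$-fixed vector, $\Pi_{m-t}$ acts as zero, and hence so does $J$. Every other irreducible representation occurs in $R_t$, by Lemma~\ref{lem:induced}.
\end{proof}

\begin{theorem}\label{thm:alg}
If $J$ is positive, then an $(N,t,M)$-decoder exists for every $n$. It uses $O(N^2)$ ancilla qubits, $O(N^2n)$ Toffoli and SWAP gates, and two unitaries on the ancillas that do not depend on $n$.
\end{theorem}
\begin{proof}
Embed $\Og_m$ in $\Og_N$ on the \emph{last} $m$ coordinates, so that $J^{1/2}$ does not act on the first $M$ registers. Fix $T_0\in\calT$, and let $\pi_T$ be a permutation moving the last $t$ registers to the positions $T$, in order. In $\Mat_\calT(\CC[\Og_N])$, define
\[
K\coloneqq\sum_{T\in\calT}\ketbra{T_0}{T}\otimes\pi_T\Pi_{N-t},
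\qquad
L\coloneqq J^{1/2}\,(I\otimes\Pi_{N-t}).
\]
By \eqref{eq:gram}, the operators $R_n(K^\dagger K)$ and $R_n(L^\dagger L)$ have the same matrix elements between the vectors $\ket T\ket\phi^{\otimes(N-t)}\ket\chi$. By Fact~\ref{fact:span}, both are supported on the span of these vectors, so they are equal for every $n$. Taking $n=N$ and using Lemma~\ref{lem:induced} gives $K^\dagger K=L^\dagger L$. Polar decomposition in each matrix summand then gives a unitary $U\in\Mat_\calT(\CC[\Og_N])$ with $UK=L$. For every $n$, it follows that
\[
R_n(U)\,\ket{T_0}\ket{T,\phi,\chi}=R_n(J^{1/2})\,\ket T\ket\phi^{\otimes(N-t)}\ket\chi.
\]
The right side holds $\ket\phi^{\otimes M}$ in its first $M$ registers. So adjoining $\ket{T_0}$, applying $R_n(U)$, and keeping those registers is a decoder.

To implement it, let $\reg(g')\ket g\coloneqq\ket{gg'^{-1}}$ be the regular representation, with $g$ stored as $N^2$ bits. The isometry $V\ket v\coloneqq\abs{\Og_N}^{-1/2}\sum_g\ket g\otimes R_n(g)\ket v$ satisfies $VR_n(g')=\reg(g')V$, and hence $VR_n(U)=\reg(U)V$. The following circuit therefore applies $R_n(U)$.
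\begin{enumerate}
\item Prepare the ancillas in the state $\ket{T_0}\otimes\abs{\Og_N}^{-1/2}\sum_g\ket g$.
\item Controlled on $g$, apply $g$ to each of the $n$ rows of the input.
\item Apply $\reg(U)$ to the ancillas.
\item Controlled on $g$, apply $g^{-1}$ to each of the $n$ rows.
\end{enumerate}
To map a row $x$ to $gx$, compute $y=gx$ into $N$ scratch qubits, erase $x$ by adding $g^{\mathsf T}y$, and swap. This takes $2N^2$ Toffoli gates and leaves the scratch qubits clean.
\end{proof}

\section{Correctness Below the Threshold}

It remains to prove $R_t(J)\succeq0$, which says roughly that the Hamming balls around $t$-qubit stabilizer states are jointly close to orthogonal. Bounding the overlap of each pair and summing does not reach the threshold, because every state has exponentially many neighbors. We use in addition that a given pattern of errors points toward few of them. This calls for two overlap bounds, one general and one for errors that point elsewhere.

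In this section $\alpha\coloneqq t/N\in(0,\alpha_*]$ and $u\coloneqq1-2\alpha\in[1/\sqrt2,1)$. For $0<c\leq u$, define
\[
f(x)\coloneqq\sqrt{\frac{u^2-x^2}{1-x^2}},\qquad
E_\alpha(c)\coloneqq\int_c^uf(x)\,\frac{dx}x,\qquad
h_c(\beta)\coloneqq\arsinh(c\sinh\beta).
\]
Note that $e^{-E_\alpha(1/\sqrt2)}=2^{-Y(\alpha)/2}$.

\begin{fact}\label{fact:legendre}
We have $E_\alpha(c)=\max_{\beta\geq0}\left(u\beta-h_c(\beta)\right)$. If $c<u$, the maximizer is positive and satisfies $h_c'(\beta)=u$.
\end{fact}
\begin{proof}
Differentiating gives $h_c'(\beta)^2=1-(1-c^2)/\cosh^2h_c(\beta)$, so $h_c'$ increases from $c$ to $1$. The maximum is thus attained where $h_c'(\beta)=u$, that is, where $\tanh h_c(\beta)=f(c)$. Since $c\,\partial_ch_c=\tanh h_c$, the derivative of the maximum with respect to $c$ is $-f(c)/c$. At $c=u$ the maximum is $0$.
\end{proof}

\begin{lemma}\label{lem:overlap}
Let $\ket\phi,\ket{\phi'}$ be unit vectors with $\abs{\braket{\phi|\phi'}}=c\in(0,u]$. Put $A\coloneqq2\ketbra\phi\phi-I$, $A'\coloneqq2\ketbra{\phi'}{\phi'}-I$, and $G_\beta\coloneqq e^{\beta A/2}e^{\beta A'/2}$ for $\beta\geq0$. Then
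\[
\norm{G_\beta}=e^{h_c(\beta)}\qquad\text{and}\qquad\norm{P_\phi P_{\phi'}}\leq e^{-NE_\alpha(c)}.
\]
\end{lemma}
\begin{proof}
On the span of $\ket\phi$ and $\ket{\phi'}$, the operator $G_\beta$ has determinant $1$, and
\[
\tr(G_\beta^\dagger G_\beta)=2\cosh^2\beta+(4c^2-2)\sinh^2\beta=2\cosh(2h_c(\beta)).
\]
Its singular values there are therefore $e^{\pm h_c(\beta)}$. On the orthogonal complement it equals $e^{-\beta}$. This proves the first claim. For the second, write
\[
P_\phi P_{\phi'}=\left(P_\phi\,e^{-\beta\sum_iA_i/2}\right)G_\beta^{\otimes N}\left(e^{-\beta\sum_iA'_i/2}\,P_{\phi'}\right).
\]
Since $P_\phi$ is the spectral projector of $\sum_iA_i$ for eigenvalues at least $uN$, each outer factor has norm at most $e^{-\beta uN/2}$. Now apply Fact~\ref{fact:legendre}.
\end{proof}

\begin{lemma}\label{lem:elsewhere}
Let $\calK\subseteq\calH$ be a subspace, and suppose the projection of the unit vector $\ket{\phi'}$ onto $\calK$ has norm $c\in(0,u]$. Then every $b\in\calK^{\otimes N}$ satisfies
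\[
\norm{P_{\phi'}b}\leq e^{-ND(\alpha\|1-c^2)/2}\,\norm b.
\]
\end{lemma}
\begin{proof}
For $0<z\leq1$ we have $P_{\phi'}\preceq z^{-t}\left(zI+(1-z)\ketbra{\phi'}{\phi'}\right)^{\otimes N}$. Compressed to $\calK$, each tensor factor has norm $c^2+z(1-c^2)$. Take $z=\frac{\alpha c^2}{(1-\alpha)(1-c^2)}$, which is at most $1$ because $c^2\leq1-\alpha$. Then $z^{-\alpha}\left(c^2+z(1-c^2)\right)=e^{-D(\alpha\|1-c^2)}$.
\end{proof}

At distance $r$, these two lemmas give the exponents
\[
E_r\coloneqq E_\alpha(2^{-r/2})\qquad\text{and}\qquad D_r\coloneqq\tfrac12D(\alpha\|1-2^{-r}).
\]
We now check that they are large enough to pay for the two counts in Fact~\ref{fact:count} when $n=\alpha N$.

\begin{lemma}\label{lem:calculus}
For every integer $r\geq1$,
\[
E_r\geq rE_1+(r-1)\alpha\ln2\qquad\text{and}\qquad D_r\geq rE_1+r\alpha\ln2.
\]
\end{lemma}
\begin{proof}
The intervals $[2^{-(r+1)/2},2^{-r/2}]$ all have measure $\ln\sqrt2$ under $dx/x$, and $f$ is decreasing. So $E_{r+1}-E_r\geq E_2-E_1$, and the first inequality reduces to $(E_2-E_1)-E_1\geq\alpha\ln2$. With $s\coloneqq f(1/\sqrt2)=\sqrt{2u^2-1}$, monotonicity also gives
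\[
E_2-E_1\geq s\ln\sqrt2\qquad\text{and}\qquad E_1\leq s\ln(u\sqrt2).
\]
If $u\geq3/4$, then $s\geq1/\sqrt8>\frac12\ln2$, and the difference is at least $s\ln(1/u)\geq2\alpha s\geq\alpha\ln2$. If $u\leq3/4$, then $E_1\leq\frac1{2\sqrt8}\ln\frac98<0.03$ and $\alpha\ln2<0.11$. Since $f$ increases with $u$, Fact~\ref{fact:legendre} with $\beta=\ln3$ gives
\[
E_2-E_1\geq E_{\alpha_*}(1/2)\geq\frac{\ln3}{\sqrt2}-\arsinh\frac23>0.15,
\]
which settles this case too.

For the second inequality, put $y\coloneqq\alpha/(1-x^2)$. Differentiating in $c$ shows that, for $c^2\leq1-\alpha$,
\[
\tfrac12D(\alpha\|1-c^2)=\int_c^1\max(1-y,0)\,\frac{dx}x.
\]
The integrand is non-increasing, so $D_r\geq rD_1$ and it suffices to treat $r=1$. For $x\in[1/\sqrt2,u]$ we have $2\alpha\leq y\leq\frac1{4(1-\alpha)}<\frac12$ and $f^2=1-4y+4\alpha y\leq(1-2y)^2$. Hence $1-y\geq f+2\alpha$ on this interval, and
\[
D_1\geq E_1+2\alpha\ln(u\sqrt2)+\tfrac12D(\alpha\|1-u^2).
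\]
Finally, Pinsker's inequality and $u\geq1/\sqrt2$ give
\[
\tfrac12D(\alpha\|1-u^2)\geq\alpha^2(1+2u)^2\geq4\sqrt2\,\alpha^2\geq2\alpha\,\frac{1-u}u\geq2\alpha\ln\frac1u.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Since $f\leq1$, we have $Y(\alpha)\leq1+2\log_2u\leq1-2\alpha$, so $m=N-M>2t$. By Lemma~\ref{lem:transfer} and Theorem~\ref{thm:alg}, it is enough to show that $R_t(J)\succeq0$. From now on, every register has $n=t$ qubits.

By Fact~\ref{fact:span}, $R_t(J)$ is supported on vectors of the form $\ket\xi=\sum_{\phi,T}\ket T\ket\phi^{\otimes(m-t)}\ket{\chi_{\phi,T}}$, where $\phi$ runs over the stabilizer states. Put $v_\phi\coloneqq\sum_T\ket{T,\phi,\chi_{\phi,T}}\in\calB_\phi$. By \eqref{eq:gram}, and because orthogonal pairs contribute zero,
\begin{equation}\label{eq:form}
\braket{\xi|R_t(J)|\xi}=\sum_{\braket{\phi|\phi'}\neq0}\frac{\braket{v_\phi|v_{\phi'}}}{\braket{\phi|\phi'}^M}
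\ \geq\ S_0-\sum_{r\geq1}2^{rM/2}S_r.
\end{equation}
Here $S_r$ is the sum of $\abs{\braket{v_\phi|v_{\phi'}}}$ over ordered pairs at distance $r$, so that $S_0=\sum_\phi\norm{v_\phi}^2$.

The ball $\calB_\phi$ has an orthonormal basis consisting of the products of $N$ elements of $\calE_\phi$ in which at most $t$ factors differ from $\ket\phi$. Say that such a product \emph{touches} $\ket{\phi'}$ if one of its factors other than $\ket\phi$ is non-orthogonal to $\ket{\phi'}$. For $\ket{\phi'}$ at distance $r\geq1$, split $v_\phi=a_{\phi\phi'}+b_{\phi\phi'}$ into its components on the products that do and do not touch $\ket{\phi'}$. By Fact~\ref{fact:count}, a product touches at most $t\kappa_r2^{(r-1)t}$ states at distance $r$. Therefore
\begin{equation}\label{eq:touch}
\sum_{\phi'\text{ at distance }r\text{ from }\phi}\norm{a_{\phi\phi'}}^2\leq t\kappa_r2^{(r-1)t}\norm{v_\phi}^2.
\end{equation}
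The other component $b_{\phi\phi'}$ lies in $\calK^{\otimes N}$, where $\calK$ is spanned by $\ket\phi$ and the elements of $\calE_\phi$ orthogonal to $\ket{\phi'}$. The projection of $\ket{\phi'}$ onto $\calK$ has norm $2^{-r/2}$. Lemmas~\ref{lem:overlap} and~\ref{lem:elsewhere} now give
\begin{align*}
\abs{\braket{v_\phi|v_{\phi'}}}
&\leq\abs{\braket{a_{\phi\phi'}|a_{\phi'\phi}}}+\abs{\braket{a_{\phi\phi'}|b_{\phi'\phi}}}+\abs{\braket{b_{\phi\phi'}|v_{\phi'}}}\\
&\leq\tfrac12e^{-NE_r}\left(\norm{a_{\phi\phi'}}^2+\norm{a_{\phi'\phi}}^2\right)+e^{-ND_r}\left(\norm{v_\phi}^2+\norm{v_{\phi'}}^2\right).
\end{align*}
Summing over ordered pairs at distance $r$,
\begin{align*}
S_r&\leq\kappa_r\left(t\,2^{(r-1)t}e^{-NE_r}+2\cdot2^{rt}e^{-ND_r}\right)S_0&&(\text{\eqref{eq:touch}, Fact~\ref{fact:count}})\\
&\leq\kappa_r(t+2)\,2^{-rNY(\alpha)/2}\,S_0.&&(\text{Lemma~\ref{lem:calculus}})
\end{align*}
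The hypothesis on $M$ says that $2^{(M-NY(\alpha))/2}\leq\frac1{128(t+2)}$. Hence $\sum_{r\geq1}2^{rM/2}S_r\leq\frac1{128}\sum_{r\geq1}\kappa_rS_0\leq S_0$, and \eqref{eq:form} is non-negative.
\end{proof}

\section{Optimality of the Threshold and the Yield}\label{sec:converse}

The matching bounds need only the two single-qubit states $\ket0$ and $\ket+$. To obtain them for $n$ qubits, pad every register with $\ket{0^{n-1}}$. We leave the padding implicit. By Fact~\ref{fact:ball}, an $(N,t,M)$-decoder forces
\begin{equation}\label{eq:necessary}
\norm{P_0P_+}\leq2^{-M/2}.
\end{equation}
We first show that Lemma~\ref{lem:overlap} has the right exponent for this pair, by a change of measure as in Cram\'er's theorem.

\begin{lemma}\label{lem:tight}
Fix $0<\alpha<\alpha_*$ and let $t=\lfloor\alpha N\rfloor$. Then $\norm{P_0P_+}\geq2^{-NY(\alpha)/2-o(N)}$.
\end{lemma}
\begin{proof}
Fix $0<\alpha'<\alpha$ and write $h\coloneqq h_{1/\sqrt2}$. Let $\beta>0$ be the maximizer in Fact~\ref{fact:legendre} for $\alpha'$, so that $h'(\beta)=1-2\alpha'$. On $k\coloneqq\lfloor N/2\rfloor$ qubits, let $Q_j$ project onto Hamming weight $j$ in the computational basis, and let $Q'_j$ do the same in the Hadamard basis. Then $G_\beta^{\otimes k}=\sum_{j,j'}e^{\beta(k-j-j')}Q_jQ'_{j'}$. By Lemma~\ref{lem:overlap} and the triangle inequality, some pair $(j,j')$ satisfies
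\begin{equation}\label{eq:pigeon}
e^{k\beta\nu}\norm{Q_jQ'_{j'}}\geq\frac{e^{kh(\beta)}}{(k+1)^2},\qquad\text{where }\nu\coloneqq1-\frac{j+j'}k.
\end{equation}
For every $\beta'\geq0$ we also have $e^{k\beta'\nu}\norm{Q_jQ'_{j'}}=\norm{Q_jG_{\beta'}^{\otimes k}Q'_{j'}}\leq e^{kh(\beta')}$. Together these give
\[
h(\beta')-h(\beta)\geq\nu(\beta'-\beta)-\frac{2\ln(k+1)}k.
\]
Taking $\beta'=\beta\pm k^{-1/2}$ shows that $\nu\to1-2\alpha'$. So $j+j'=(\alpha'+o(1))N\leq t$ for large $N$, and \eqref{eq:pigeon} becomes $\norm{Q_jQ'_{j'}}\geq2^{-kY(\alpha')/2-o(k)}$.

If $N$ is even, then $Q_j\otimes Q_{j'}\preceq P_0$ and $Q'_{j'}\otimes Q'_j\preceq P_+$. If $N$ is odd, the same holds after appending $\ketbra00$ and $\ketbra++$. Conjugating by Hadamard gates and taking adjoints gives $\norm{Q_{j'}Q'_j}=\norm{Q_jQ'_{j'}}$. Thus
\[
\norm{P_0P_+}\geq2^{-1/2}\norm{Q_jQ'_{j'}}^2\geq2^{-NY(\alpha')/2-o(N)}.
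\]
Let $\alpha'$ increase to $\alpha$.
\end{proof}

The threshold is witnessed by $\ket\mu\coloneqq\cos\frac\pi8\ket0+\sin\frac\pi8\ket1$. This state is fixed by the Hadamard gate, and has fidelity $1-\alpha_*$ with both $\ket0$ and $\ket+$. We will use that $\Bin(N,\alpha_*)$ has variance $N/8$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The bound on $M$ follows from \eqref{eq:necessary} and Lemma~\ref{lem:tight}. If $t\geq\alpha_*N+\sqrt N$, then by Chebyshev's inequality $P_0$ and $P_+$ both have expectation at least $7/8$ in $\ket\mu^{\otimes N}$. Hence $\norm{P_0P_+}\geq\norm{P_0+P_+}-1\geq3/4>2^{-1/2}$, which contradicts \eqref{eq:necessary}.
\end{proof}

\section{Purification for Mixed States}

Because the decoder is correct on superpositions of error locations, it needs no assumption on the form of the noise. In particular, $\rho$ need not commute with $\ketbra\phi\phi$.

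\begin{lemma}\label{lem:mixed-upper}
Let $\Lambda$ be an $(N,t,M)$-decoder, and let $\braket{\phi|\rho|\phi}\geq1-\eps$ for a stabilizer state $\ket\phi$. Then $\Lambda(\rho^{\otimes N})$ has fidelity at least $1-\Pr[\Bin(N,\eps)>t]$ with $\ket\phi^{\otimes M}$.
\end{lemma}
\begin{proof}
By Fact~\ref{fact:ball}, the infidelity is at most $\tr\left((I-P_\phi)\rho^{\otimes N}\right)=\Pr[\Bin(N,1-\braket{\phi|\rho|\phi})>t]$.
\end{proof}

Next we show that no channel, exact or otherwise, achieves a better exponent.

\begin{lemma}\label{lem:mixed-lower}
Fix $0<\eps<\alpha_*$. Then $\delta_n(N,\eps)\geq\exp(-ND(\alpha_*\|\eps)-O(\sqrt N))$, uniformly in $n$.
\end{lemma}
\begin{proof}
Let $\Lambda$ have worst-case infidelity $\delta$, and pad single-qubit states as in Section~\ref{sec:converse}. Put $\Gamma_0\coloneqq\Lambda^\dagger(I-\ketbra00)$ and $\Gamma_+\coloneqq\Lambda^\dagger(I-\ketbra++)$. Since $\ketbra00+\ketbra++\preceq(1+2^{-1/2})I$, we have $\Gamma_0+\Gamma_+\succeq2\alpha_*I$. One of the two operators therefore has expectation at least $\alpha_*$ in $\ket\mu^{\otimes N}$. By Hadamard symmetry, we may assume it is $\Gamma_0$.

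Let $\ket{d_w}$ be the uniform superposition of the $N$-bit strings of weight $w$, and let $b_p(w)\coloneqq\Pr[\Bin(N,p)=w]$. Then $\ket\mu^{\otimes N}=\sum_w\sqrt{b_{\alpha_*}(w)}\ket{d_w}$. The weights outside $\mathcal W\coloneqq\{0\leq w\leq N:\abs{w-\alpha_*N}\leq2\sqrt N\}$ carry probability at most $1/32$. The triangle inequality and Cauchy--Schwarz give
\[
\Big(\sum_{w\in\mathcal W}\braket{d_w|\Gamma_0|d_w}\Big)^{1/2}
\geq\sum_{w\in\mathcal W}\sqrt{b_{\alpha_*}(w)}\,\big\lVert\Gamma_0^{1/2}\ket{d_w}\big\rVert
\geq\sqrt{\alpha_*}-\frac1{\sqrt{32}}\geq\frac15.
\]
On the other hand, every state $\sqrt{1-\eps}\ket0+e^{i\theta}\sqrt\eps\ket1$ is a valid input with target $\ket0$. Averaging over $\theta$,
\[
\delta\geq\sum_wb_\eps(w)\braket{d_w|\Gamma_0|d_w}\geq\frac1{25}\min_{w\in\mathcal W}b_\eps(w).
\]
The claim follows from the standard estimate $b_\eps(w)\geq e^{-ND(w/N\|\eps)}/(N+1)$.
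\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
Fix $\alpha\in(\eps,\alpha_*)$. Since $Y(\alpha)>0$, Theorem~\ref{thm:main}(a) gives an $(N,\lfloor\alpha N\rfloor,1)$-decoder for all $n$, once $N$ exceeds a constant depending only on $\alpha$. Lemma~\ref{lem:mixed-upper} and the Chernoff bound then give $\delta_n(N,\eps)\leq e^{-ND(\alpha\|\eps)}$. Let $\alpha$ increase to $\alpha_*$, and combine this with Lemma~\ref{lem:mixed-lower}.
\end{proof}

\begin{remark}
For any $\alpha\in(\eps,\alpha_*)$, the same argument produces $(Y(\alpha)-o(1))N$ output copies whose \emph{joint} infidelity is at most $e^{-ND(\alpha\|\eps)}$.
\end{remark}

\begin{corollary}\label{cor:concat}
Fix $0<\eps<\alpha_*$ and $\zeta>0$. Given copies of any $\rho$ with $\calF(\rho)\geq1-\eps$, the closest stabilizer state can be prepared with infidelity $\delta$ using $O(\log^{1+\zeta}(1/\delta))$ copies and $O(n\log^{1+\zeta}(1/\delta))$ two-qubit gates.
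\end{corollary}
\begin{proof}
Choose a constant $N$ so large that, with $t\coloneqq\lfloor N/10\rfloor$, an $(N,t,1)$-decoder exists and $N\leq t^{1+\zeta}$. By Lemma~\ref{lem:mixed-upper}, this decoder turns copies of infidelity $p\leq2^{-N}$ into a copy of infidelity at most $2^Np^{t+1}\leq p^t$. A first layer of constant-size decoders, as in the proof of Theorem~\ref{thm:mixed}, brings the infidelity below $2^{-N}$. After $j$ further layers it is at most $2^{-t^j}$, and we have used $O(N^j)=O(t^{j(1+\zeta)})$ copies and decoders. Each decoder costs $O(n)$ gates by Theorem~\ref{thm:alg}. Take the least $j$ with $t^j\geq\log_2(1/\delta)$.
\end{proof}

\section{Conclusion}

In its threshold, its yield, and its error exponent, repairing an unknown stabilizer state on any number of qubits is no harder than repairing one qubit promised to be $\ket0$ or $\ket+$. Correction thus behaves like testing, and unlike learning or cloning.

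We leave two questions open. The first is whether the ancilla unitary in Theorem~\ref{thm:alg} can be chosen to have a circuit of size $\mathrm{poly}(N)$. The second concerns the low-fidelity regime, where the tester of \cite{il} still applies. There one must promise a gap between the closest stabilizer state and the others, and we do not know the optimal exponent under that promise.

\appendix

\section{Correcting One Corruption with Twelve Copies}\label{app:twelve}

The additive constant in Theorem~\ref{thm:main}(a) is wasteful when $N$ is small. For $t=1$ we can instead bound the spectrum of $J$ directly. We do not claim that twelve is the minimum.

\begin{proposition}
A $(12,1,1)$-decoder exists for every $n$. It maps twelve copies of any mixed state with $\braket{\phi|\rho|\phi}\geq1-\eps$, for a stabilizer state $\ket\phi$, to a state with fidelity at least $1-66\eps^2$ with $\ket\phi$.
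\end{proposition}
\begin{proof}
Here $m=11$. Write $\Pi\coloneqq\Pi_{10}$, let $\tau$ exchange coordinates $10$ and $11$, and put $B\coloneqq\Pi\tau\Pi$. The $12\times12$ matrix $J$ has $\Pi$ on the diagonal and $B$ everywhere else. It is positive if $\Pi-B$ and $\Pi+11B$ are, that is, if the spectrum of $B$ in the algebra $\Pi\,\CC[\Og_{11}]\,\Pi$ lies in $[-1/11,1]$.

Let $\mathbf e_i$ denote the standard basis vectors. For $k\in\{10,11\}$, the $\Og_k$-orbit of $\mathbf e_k$ consists of all vectors in $\F_2^k$ of weight $1$, $5$, or $9$. Indeed, an anti-identity applied to five ones and a zero lowers the weight by $4$. Call the orbit $X$ when $k=11$. When $k=10$, the orbit has $10+252+10=272$ elements, and these are exactly the vectors of $X$ orthogonal to $\mathbf e_{11}$.

The algebra $\Pi\,\CC[\Og_{11}]\,\Pi$ acts faithfully on $\CC[\Og_{11}]\,\Pi$ by right multiplication, so we may compute the spectrum there. Identify this space with $\CC^X$ by $g\Pi\mapsto\ket{g\mathbf e_{11}}$. Right multiplication by $B$ sends $\ket{g\mathbf e_{11}}$ to the average of $\ket{gg'\mathbf e_{10}}$ over $g'\in\Og_{10}$. This is the average of the $272$ elements of $X$ orthogonal to $g\mathbf e_{11}$. Thus $B$ acts by the stochastic matrix
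\[
\left(\frac{1+(-1)^{x\cdot y}}{544}\right)_{x,y\in X}.
\]
Its eigenvalues are at most $1$. The all-ones matrix is positive semidefinite, and $\left((-1)^{x\cdot y}\right)_{x,y\in X}$ is a principal submatrix of a Hadamard matrix of order $2048$. So every eigenvalue is at least $-\sqrt{2048}/544>-1/11$, and Theorem~\ref{thm:alg} gives the decoder. The last claim follows from Lemma~\ref{lem:mixed-upper}, since $\Pr[\Bin(12,\eps)>1]\leq\binom{12}2\eps^2$.
\end{proof}

\end{document}
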